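# A short proof of strong consistency for kernel estimators of strongly mixing processes on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gbaguidi Amoussou, Djibril Moussa, Ogouyandjou and Diop used mixingale theory to prove the pointwise strong consistency of a recursive kernel density estimator for stationary strongly mixing processes on a complete Riemannian manifold with positive injectivity radius. Their theorem concerns a continuous density and a nonnegative, compactly supported kernel in $L^r$, $r>2$, under two summability conditions on the bandwidths and mixing coefficients. We give a short self-contained proof that uses no martingale and no maximal inequality. It needs a single summability condition, which follows from theirs and has no logarithmic factors, and it dispenses with their global lower bound on the volume density. Their theorems on conditional densities and, under their conditional moment assumption, on conditional expectations follow in the same way.

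**Keywords** Riemannian manifolds · Recursive kernel estimators · Strong mixing · Strong consistency · Tauberian argument

**Mathematics Subject Classification** 62G07 · 62G20 · 60F15

## 1 Introduction

Kernel estimators adapt naturally to observations that lie on a curved space, such as directions or shapes. Pelletier [13] constructed such a density estimator from the geodesic distance and the volume density, and Henry and Rodriguez [8] studied its asymptotics for independent samples. For real-valued strongly mixing processes, Masry [10,11] proved the almost sure convergence of recursive estimators, in which each observation has its own bandwidth. Gbaguidi Amoussou et al. [7] carried Masry's results over to manifolds. Their main result, [7, Theorem 3.6], is the strong consistency of the estimator of a joint density.

The only earlier proof of that theorem known to us is the one in [7], which follows Masry. It shows that a weighted series of centered kernel terms converges almost surely, and then applies Kronecker's lemma. The difficulty lies in a quoted convergence theorem for mixingales, from the theory built on McLeish's maximal inequality [12].

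For nonnegative summands there is a more elementary route to strong laws. Etemadi [5,6] saw that monotonicity of the partial sums can replace a maximal inequality; see also Csörgő et al. [1]. The criterion $\sum_n n^{-3}\operatorname{Var}(S_n)<\infty$ for partial sums $S_n$ appears for bounded summands in Davenport et al. [3] and Lyons [9]. Walk [16] obtained it for nonnegative summands with bounded means by Tauberian arguments, and in [17] he applied such arguments to kernel regression, including for dependent data.

In this paper we show that this route gives the theorem of [7] at full strength. Neither the criterion nor the covariance inequality that we use is new, and we prove both in a few lines. Our contribution is the observation that the hypotheses of [7], even without their logarithmic factors, imply the criterion by one exchange of summations, namely (3.6) below. The kernel may be unbounded, the bandwidths need not be monotone, and the mixing coefficients need not be summable.

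Section 2 contains the notation and two elementary lemmas. The consistency theorems are proved in Sect. 3. Section 4 compares the argument with that of [7], and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notions from Riemannian geometry

Let $(M,g)$ be a complete $d$-dimensional Riemannian manifold, with distance $d_g$ and volume measure $v_g$. We also write $v_g$ for the product measure on $M^l$. Suppose that the injectivity radius is positive, and fix $0<h_0<\operatorname{inj}_g(M)$.

For $x\in M$, identify $T_xM$ isometrically with $\mathbb R^d$. The map $\exp_x$ sends the closed ball of radius $h_0$ diffeomorphically onto the closed geodesic ball $\bar B(x,h_0)$. For $y=\exp_x(u)$ with $\|u\|\le h_0$,

$$d_g(x,y)=\|u\|,\qquad \mathrm dv_g(y)=\theta_x(y)\,\mathrm du. \tag{2.1}$$

The Jacobian $\theta_x$ is the volume density. It is continuous and positive on the compact set $\bar B(x,h_0)$. See [2] for these standard facts.

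### 2.2 Strongly mixing processes

Let $(X_j)_{j\in\mathbb Z}$ be an $M$-valued process, and let $\mathcal F_a^b=\sigma(X_j:a\le j\le b)$. For $k\geq1$ put

$$\alpha(k)=\sup_{t\in\mathbb Z}\ \sup_{E\in\mathcal F_{-\infty}^t,\ F\in\mathcal F_{t+k}^{\infty}}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,$$

and set $\alpha(k)=1$ for $k\le0$. The process is strongly mixing if $\alpha(k)\to0$. Throughout the paper, $r\in(2,\infty)$ is fixed and

$$\gamma=1-\frac2r,\qquad A_n=\sum_{k=0}^{n-1}\alpha(k)^\gamma .$$

Clearly $A_n\ge1$. Since $\alpha$ is nonincreasing, **the averages $A_n/n$ are nonincreasing**.

The next lemma is a one-sided form of Davydov's inequality [4]. The proof follows Rio [14].

**Lemma 2.1** *Let $U,V$ be nonnegative random variables in $L^r$, and let $a\ge0$. Suppose that*

$$D(t,t'):=\mathbb P(U>t,V>t')-\mathbb P(U>t)\,\mathbb P(V>t')\le a\qquad\text{for all }t,t'>0.$$

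*Then $\operatorname{Cov}(U,V)\le\gamma^{-1}a^\gamma\|U\|_r\|V\|_r$.*

*Proof* By scaling we may assume $\|U\|_r=\|V\|_r=1$, the case of a zero norm being trivial. Markov's inequality gives $D(t,t')\le\mathbb P(U>t)\le t^{-r}$, and likewise $D(t,t')\le t'^{-r}$. Write $U=\int_0^\infty\mathbf 1_{\{U>t\}}\,\mathrm dt$, and similarly for $V$. By Fubini's theorem,

$$\operatorname{Cov}(U,V)=\int_0^\infty\!\!\int_0^\infty D\,\mathrm dt\,\mathrm dt'\le\int_0^\infty\!\!\int_0^\infty\min(a,t^{-r},t'^{-r})\,\mathrm dt\,\mathrm dt'=\int_0^a z^{-2/r}\,\mathrm dz=\frac{a^\gamma}{\gamma}.$$

Here we used that the minimum exceeds $z\in(0,a)$ exactly on a square of side $z^{-1/r}$. □

### 2.3 A result from analysis

The following Tauberian lemma is the deterministic core of the monotonicity method of [5,6,16].

**Lemma 2.2** *Let $0\le u_1\le u_2\le\cdots$ and $B\ge0$. If*

$$\sum_{n\ge1}\frac1n\Big(\frac{u_n}{n}-B\Big)^2<\infty,$$

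*then $u_n/n\to B$.*

*Proof* Fix $\varepsilon>0$ and put $\rho=1+\varepsilon$. Call $k$ *good* if $|u_k/k-B|\le\varepsilon$. The sum of $1/k$ over the indices that are not good is finite. On the other hand, the sum of $1/k$ over each of the intervals $[n/\rho,n]$ and $[n,\rho n]$ tends to $\log\rho>0$. So for large $n$ these intervals contain good indices $k$ and $k'$ respectively, and

$$\frac{B-\varepsilon}{\rho}\le\frac{u_k}{\rho k}\le\frac{u_n}{n}\le\frac{\rho\,u_{k'}}{k'}\le\rho(B+\varepsilon).$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

## 3 Main results

From now on $(X_j)$ is strictly stationary and strongly mixing. Fix integers $0=i_1<\dots<i_m$. For $1\le l\le m$, put

$$\mathbf X_j^l=(X_{j+i_1},\dots,X_{j+i_l}),$$

and suppose that this vector has a density $f_l$ on $M^l$. For the conditional problems, we also fix $1\le s<m$ and a Borel function $q:M^{m-s}\to\mathbb R$, and we put $Z_j=q(X_{j+i_{s+1}},\dots,X_{j+i_m})$.

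The bandwidths satisfy $0<h_j\le h_0$ and $h_j\to0$. We use the following assumptions, numbered as in [7].

**H1** For $1\le l\le m$, the kernel $K_l:\mathbb R_+^l\to\mathbb R_+$ is Borel and vanishes outside $[0,1]^l$. The function $\kappa_l(v)=K_l(\|v_1\|,\dots,\|v_l\|)$ on $(\mathbb R^d)^l$ satisfies $\int\kappa_l=1$ and $\int\kappa_l^r<\infty$.

**H2** The density $f_m$ is continuous, and so is $f_s$ in the conditional problems.

**H3** The function $G(\mathbf x)=\mathbb E\big[|Z_j|^r\mid\mathbf X_j^s=\mathbf x\big]$ is finite and continuous on $M^s$.

**Remark 3.1** Assumption H4 of [7], a positive lower bound for $\theta_x$ on all of $M$, will not be needed. In [7] the domain of each $v_k$ in H1 is printed as $[0,1]^d$. It must be read as containing the whole unit ball, as it is in the proofs and simulations there. Otherwise $\kappa_l$ would have mass $2^{dl}$.

### 3.1 The estimator and the summability condition

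For a fixed $\mathbf x\in M^l$, put $\Theta(\mathbf y)=\prod_{k=1}^l\theta_{x_k}(y_k)$ and

$$w_j(\mathbf y)=\frac{1}{h_j^{dl}\,\Theta(\mathbf y)}\,K_l\Big(\frac{d_g(x_1,y_1)}{h_j},\dots,\frac{d_g(x_l,y_l)}{h_j}\Big),$$

with $w_j(\mathbf y)=0$ if some $d_g(x_k,y_k)$ exceeds $h_j$. The estimator of [7] is

$$\hat f_{l,n}(\mathbf x)=\frac1{n-i_l}\sum_{j=1}^{n-i_l}w_j(\mathbf X_j^l). \tag{3.1}$$

Our summability condition is

$$\sum_{j\ge1}A_j\,c_{l,j}<\infty,\qquad\text{where}\quad c_{l,j}=\frac1{j^2\,h_j^{2dl(1-1/r)}}. \tag{$C_l$}$$

Since $h_j\to0$, condition $(C_m)$ implies $(C_s)$.

Theorems 3.6 and 3.7 of [7], with $l=m$, and Theorem 3.8 of [7], with $l=s$, assume instead that for some $\delta>0$

$$\sum_{j\ge1}c_{l,j}<\infty,\qquad \sum_{k\ge1}\log(k+i_l)\,[\log_2(k+i_l)]^{1+\delta}\,\alpha(k)^\gamma\sum_{j\ge k+i_l}c_{l,j}<\infty. \tag{3.2}$$

**Lemma 3.2** *The conditions (3.2) imply $(C_l)$.*

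*Proof* We have $A_j\le1+i_l+\sum_{1\le k\le j-i_l}\alpha(k)^\gamma$. Therefore

$$\sum_{j\ge1} A_jc_{l,j}\le(1+i_l)\sum_{j\ge1} c_{l,j}+\sum_{k\ge1}\alpha(k)^\gamma\sum_{j\ge k+i_l}c_{l,j}.$$

The right side is finite because the logarithmic factors in (3.2) eventually exceed 1. □

### 3.2 Strong consistency of the density estimators

All the probability in the proof is contained in the following strong law.

**Theorem 3.3** *Let $L\ge0$ be an integer. For $j\ge1$, let $W_j\ge0$ be $\mathcal F_j^{j+L}$-measurable. Suppose that $B:=\sup_j\mathbb EW_j<\infty$ and*

$$\sum_{j\ge1}\frac{A_j\|W_j\|_r^2}{j^2}<\infty. \tag{3.3}$$

*Then $T_n:=\sum_{j=1}^n(W_j-\mathbb EW_j)$ satisfies $T_n/n\to0$ almost surely.*

*Proof* Write $b_j=\|W_j\|_r$. Lemma 2.1 applies to $W_i,W_j$ with $a=\alpha(|i-j|-L)$; this includes the case $|i-j|\le L$, where $a=1$. Hence

$$\operatorname{Cov}(W_i,W_j)\le\frac1\gamma\,\alpha(|i-j|-L)^\gamma\,\frac{b_i^2+b_j^2}{2}. \tag{3.4}$$

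For each $j\le n$ we have $\sum_{i=1}^n\alpha(|i-j|-L)^\gamma\le2(L+A_n)\le2(L+1)A_n$. Summing (3.4) over $i,j\le n$ therefore gives

$$\mathbb ET_n^2\le C A_n\sum_{j=1}^nb_j^2,\qquad C=\frac{2(L+1)}{\gamma}. \tag{3.5}$$

Since $A_n/n\le A_j/j$ for $n\ge j$, and $\sum_{n\ge j}n^{-2}\le2/j$, we obtain

$$\mathbb E\sum_{n\ge1}\frac{T_n^2}{n^3}\le C\sum_{j\ge1}b_j^2\sum_{n\ge j}\frac{A_n}{n}\cdot\frac1{n^2}\le2C\sum_{j\ge1}\frac{A_jb_j^2}{j^2}<\infty. \tag{3.6}$$

Thus $\sum_n n^{-1}(T_n/n)^2<\infty$ almost surely. The numbers $u_n=T_n+Bn$ are the partial sums of the nonnegative terms $W_j+(B-\mathbb EW_j)$, and $u_n/n-B=T_n/n$. Lemma 2.2 completes the proof. □

The geometry enters through one change of variables. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and for $v\in\mathbb B^l$ put

$$e_j(v)=\big(\exp_{x_1}(h_jv_1),\dots,\exp_{x_l}(h_jv_l)\big).$$

**Lemma 3.4** *Assume H1. Let $\mathbf x\in M^l$, and let $\varphi$ be a locally bounded Borel function on $M^l$. Then*

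$$\sup_j\ h_j^{dl(p-1)}\int_{M^l}w_j^p\,|\varphi|\,\mathrm dv_g<\infty\qquad\text{for }p\in\{1,r\}.$$

*If $\varphi$ is continuous at $\mathbf x$, then $\int w_j\varphi\,\mathrm dv_g\to\varphi(\mathbf x)$.*

*Proof* By (2.1), the substitution $\mathbf y=e_j(v)$ gives

$$h_j^{dl(p-1)}\int_{M^l}w_j^p\,\varphi\,\mathrm dv_g=\int_{\mathbb B^l}\kappa_l(v)^p\,\big(\varphi\,\Theta^{1-p}\big)(e_j(v))\,\mathrm dv, \tag{3.7}$$

and the same holds with $|\varphi|$ in place of $\varphi$. All the points $e_j(v)$ lie in the compact set $\prod_k\bar B(x_k,h_0)$, on which $\varphi$ and $1/\Theta$ are bounded. This proves the first claim. The second follows from (3.7) with $p=1$ by dominated convergence, since $e_j(v)\to\mathbf x$ and $\int\kappa_l=1$. □

We now prove the main theorem. By Lemma 3.2, it contains [7, Theorem 3.6].

**Theorem 3.5** *Assume H1, H2 and $(C_m)$. Then, for every $\mathbf x\in M^m$,*

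$$\hat f_{m,n}(\mathbf x)\to f_m(\mathbf x)\quad\text{almost surely.}$$

*Proof* The variables $W_j=w_j(\mathbf X_j^m)$ are nonnegative and $\mathcal F_j^{j+i_m}$-measurable. Lemma 3.4 with $\varphi=f_m$ shows that their means are bounded and that

$$\mathbb EW_j\to f_m(\mathbf x),\qquad \|W_j\|_r^2\le C'\,h_j^{-2dm(1-1/r)},$$

with $C'$ independent of $j$. So $(C_m)$ gives (3.3), and Theorem 3.3 applies with $L=i_m$. With $N=n-i_m$,

$$\hat f_{m,n}(\mathbf x)=\frac{T_N}{N}+\frac1N\sum_{j=1}^N\mathbb EW_j\longrightarrow f_m(\mathbf x)\quad\text{almost surely.}\qquad\square$$

The next statement, on conditional densities, contains [7, Theorem 3.7].

**Theorem 3.6** *Assume H1, H2 and $(C_m)$. For every $\mathbf x_1\in M^s$ with $f_s(\mathbf x_1)>0$ and every $\mathbf x_2\in M^{m-s}$,*

$$\frac{\hat f_{m,n}(\mathbf x_1,\mathbf x_2)}{\hat f_{s,n}(\mathbf x_1)}\to\frac{f_m(\mathbf x_1,\mathbf x_2)}{f_s(\mathbf x_1)}\quad\text{almost surely.}$$

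*Proof* Apply Theorem 3.5 to the numerator. Since $(C_m)$ implies $(C_s)$, the same theorem with $s$ in place of $m$ applies to the denominator, whose limit is positive. □

### 3.3 Strong consistency for conditional expectations

Here $l=s$ and $\mathbf x\in M^s$. The function $Q(\mathbf x)=\mathbb E[Z_j\mid\mathbf X_j^s=\mathbf x]$ is estimated by

$$\hat Q_n(\mathbf x)=\frac{\hat R_n(\mathbf x)}{\hat f_{s,n}(\mathbf x)},\qquad \hat R_n(\mathbf x)=\frac1{n-i_m}\sum_{j=1}^{n-i_m}Z_j\,w_j(\mathbf X_j^s).$$

Assumption H3 concerns only $|Z_j|$ and does not provide continuity of $Q$. To control the bias we therefore use Lebesgue's differentiation theorem ([15, Theorem 7.7], applied in charts). It states that a locally integrable function $\varphi$ on $M^s$ satisfies

$$\lim_{h\to0}h^{-ds}\int_{B(\mathbf x,h)}|\varphi-\varphi(\mathbf x)|\,\mathrm dv_g=0\qquad\text{for }v_g\text{-almost every }\mathbf x. \tag{3.8}$$

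By Lemma 3.2, the following theorem contains [7, Theorem 3.8].

**Theorem 3.7** *Assume H1–H3 and $(C_s)$. For $v_g$-almost every $\mathbf x\in M^s$ with $f_s(\mathbf x)>0$, we have $\hat Q_n(\mathbf x)\to Q(\mathbf x)$ almost surely.*

*Proof* By the conditional Jensen inequality, $\mathbb E[|Z_j|\mid\mathbf X_j^s]\le G(\mathbf X_j^s)^{1/r}$. We may thus choose a version of $Q$ with $|Q|\le G^{1/r}$, and then $R=Qf_s$ is locally bounded. Fix a point $\mathbf x$ with $f_s(\mathbf x)>0$ at which (3.8) holds for $\varphi=R$.

**Step 1: the random part.** Let $Z_j^\pm$ be the positive and negative parts of $Z_j$, and put $W_j^\pm=Z_j^\pm\,w_j(\mathbf X_j^s)$. These variables are nonnegative and $\mathcal F_j^{j+i_m}$-measurable. Conditioning on $\mathbf X_j^s$ and using Lemma 3.4, we get

$$\mathbb EW_j^\pm\le\int w_jG^{1/r}f_s\,\mathrm dv_g\le C',\qquad \mathbb E(W_j^\pm)^r\le\int w_j^r\,Gf_s\,\mathrm dv_g\le C'h_j^{-ds(r-1)}$$

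for a constant $C'$. By $(C_s)$, Theorem 3.3 applies to both sequences. Subtracting the two conclusions gives $\hat R_n(\mathbf x)-\mathbb E\hat R_n(\mathbf x)\to0$ almost surely.

**Step 2: the bias.** Put $\Delta_j(v)=R(e_j(v))-R(\mathbf x)$ for $v\in\mathbb B^s$. The set $e_j(\mathbb B^s)$ lies in $\bar B(\mathbf x,\sqrt s\,h_j)$, and $1/\Theta$ is bounded on it uniformly in $j$. Hence (2.1) and (3.8) give

$$\int_{\mathbb B^s}|\Delta_j|\,\mathrm dv=h_j^{-ds}\int_{e_j(\mathbb B^s)}\frac{|R-R(\mathbf x)|}{\Theta}\,\mathrm dv_g\to0 .$$

The $\Delta_j$ are uniformly bounded, so they also tend to 0 in $L^2(\mathbb B^s)$. Moreover $\kappa_s\in L^2(\mathbb B^s)$, because $r>2$. By (3.7) with $p=1$ and the Cauchy–Schwarz inequality,

$$\mathbb E\big[Z_jw_j(\mathbf X_j^s)\big]-R(\mathbf x)=\int_{\mathbb B^s}\kappa_s\Delta_j\,\mathrm dv\to0.$$

Averaging over $j$ gives $\mathbb E\hat R_n(\mathbf x)\to R(\mathbf x)$.

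The two steps show that $\hat R_n(\mathbf x)\to R(\mathbf x)$ almost surely. By Theorem 3.5 with $s$ in place of $m$, also $\hat f_{s,n}(\mathbf x)\to f_s(\mathbf x)>0$ almost surely. Taking the quotient proves the theorem. □

## 4 Comparison with the mixingale proof

Both proofs use normal coordinates to compute kernel moments, and both use a covariance inequality. The proof in [7] then constructs a filtration, bounds conditional expectations in four cases to verify the mixingale property, quotes the mixingale convergence theorem [7, Lemma 2.8], and applies Kronecker's lemma. Here these steps are replaced by (3.4)–(3.6) and Lemma 2.2. The covariance inequality, quoted in [7], is proved in Lemma 2.1. Theorem 3.5 thus rests only on (2.1) and basic integration theory.

The saving comes from proving only what the estimator requires. The mixingale argument establishes convergence of the series $\sum_j(W_j-\mathbb EW_j)/j$, about which we claim nothing. That argument makes no use of the fact that the kernel terms are nonnegative with bounded means. These two properties give $T_{n+1}-T_n\ge-B$, and this deterministic bound does the work of the maximal inequality.

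As a condition on the sequences $(h_j)$ and $(\alpha(k))$, $(C_l)$ is strictly weaker than (3.2). For example, suppose that

$$h_j^{2dl(1-1/r)}\asymp j^{-1/2},\qquad \alpha(k)^\gamma\asymp k^{-1/2}(\log k)^{-2}.$$

Then $c_{l,j}\asymp j^{-3/2}$ and $A_j\asymp j^{1/2}(\log j)^{-2}$, so $(C_l)$ holds. The terms of the second series in (3.2) are eventually at least a constant multiple of $1/(k\log k)$, so that series diverges for every $\delta>0$.

## 5 Conclusion and perspectives

The three consistency theorems of [7] follow from a variance bound and the monotonicity of sums of nonnegative terms. The argument removes the logarithmic factors from the mixing condition and does not use the global bound on the volume density. It gives pointwise convergence, with an exceptional event that may depend on the point. We have not addressed uniform convergence or rates, and we do not claim that $(C_l)$ is necessary.
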